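\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\fwer}{\mathrm{FWER}}

\title{Repeated knockoffs: how often can a null feature win every run?}
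\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derandomized knockoffs draws $M$ independent knockoff copies and averages the resulting e-values. An average gives $M$ successes no more credit than one, and so the method cannot make a nonempty selection of fewer than $1/\alpha$ features. We determine how much evidence repeated successes carry. For Gaussian knockoffs with parameters $s_j$, let $\theta=\max_j s_j(\Sigma^{-1})_{jj}$. We prove that the probability that some null feature wins every run, maximized over all importance statistics and response models, is $M^{-\min\{1,(2-\theta)/\theta\}}$ up to logarithmic factors in $M$. The constants do not depend on the sample size, the dimension or the covariance. For a single feature we find the exact least favorable law of the number of wins. As a result, the runs already computed for derandomization give finite-sample p-values, familywise error control, and false discovery rate control with no minimum number of discoveries. The proofs combine a tournament inequality, Gaussian noise stability and Kadison--Singer paving.
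\end{abstract}

\section{Introduction}

Model-X knockoffs \citep{BC15,CFJL18} selects variables by letting each feature compete with a randomly drawn copy. Since the outcome depends on the draw, the competition is often repeated. \citet{RB24} showed how to pool $M$ independent runs while controlling the false discovery rate (FDR): convert each run to e-values, average them, and apply the e-BH procedure.

Suppose that one feature stands out. In each of a thousand runs it beats its knockoff, by a larger margin than any knockoff achieves against its own original. We will say that it \emph{wins} every run. If no other feature shows any signal, the averaging procedure selects nothing. The same holds with nine such features at level $\alpha=0.1$. This leads us to ask:
\begin{quote}
\emph{How often can a null feature win $M$ independent runs? In particular, do repeated runs add evidence, or only stability?}
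\end{quote}
The runs share the data, so the answer is not $2^{-M}$. Nor can it follow from the knockoff axioms alone. If the features are independent and symmetric, $\tilde X=-X$ is a valid knockoff, and every run repeats the first.

\paragraph{Our contributions}
For Gaussian knockoffs, the answer depends on a single number. Let $1-\theta_j$ be the correlation of $X_j$ and $\tilde X_j$ given the other original features, and let $\theta=\max_j\theta_j\in(0,2]$. Our main result, Theorem~\ref{thm:main}, states that
\begin{equation}\label{eq:informal}
\sup\ \PP(\text{some null wins all $M$ runs})=M^{-\gamma(\theta)+o(1)},
\qquad \gamma(\theta):=\min\Big\{1,\frac{2-\theta}{\theta}\Big\}.
\end{equation}
The supremum is over all importance statistics and all laws of the response. The statement holds for each Gaussian sampler, with an error term that is uniform in the sample size, dimension and covariance. Thus there is no Bonferroni factor for the number of features. The exponent equals $1$ up to $\theta=1$, and then falls to $0$ at $\theta=2$. It follows that $\alpha^{-1/\gamma(\theta)+o(1)}$ runs are necessary and sufficient for an aggregation rule to certify a lone discovery at level $\alpha$.

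On the way we obtain two usable procedures, which are not restricted to Gaussian features. The first gives a p-value for every feature from the same $M$ fits (Theorem~\ref{thm:single}). It applies to the sequential sampler and to hidden Markov model knockoffs. The second is a selection rule without the ``$+1$'' of the knockoff filter, which controls the familywise error rate (FWER) or the FDR (Theorem~\ref{thm:select}). All conditions concern the sampler, which the analyst knows. None concerns the statistic.

\subsection{Problem setup}

We observe $n$ i.i.d.\ copies of $(X,Y)$, with $X\in\RR^p$, stored as $(\bX,\bY)$. The law of $X$ is known and that of $Y\mid X$ is arbitrary. Feature $j$ is \emph{null} if $Y\indep X_j\mid X_{-j}$, and $\calH_0$ is the set of nulls. For a selected set $\calS$,
\[
\fdr=\EE\Big[\frac{|\calS\cap\calH_0|}{|\calS|\vee1}\Big],\qquad \fwer=\PP(\calS\cap\calH_0\neq\varnothing).
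\]
We call $H\subseteq[p]$ a \emph{null block} if $Y\indep X_H\mid X_{-H}$. Subsets of a null block are null blocks. If $X$ has a positive density, as a nondegenerate Gaussian vector does, then $\calH_0$ is a null block by the intersection property of conditional independence. We write $\Phi$ for the standard normal distribution function and $\bu_j$ for the $j$th standard basis vector.

\subsection{Background: knockoffs and their derandomization}

A knockoff sampler draws $\tilde\bX$ given $\bX$, independently of $\bY$, so that the law of $[\bX,\tilde\bX]$ is unchanged when any $\bX_j$ is swapped with $\tilde\bX_j$. A \emph{statistic} is a map $W=\calW([\bX,\tilde\bX],\bY)\in\RR^p$ for which this swap negates $W_j$ and leaves the other entries unchanged. It may use auxiliary randomness, such as cross-validation folds, drawn afresh in each run. Throughout, $\tilde\bX^{(1)},\dots,\tilde\bX^{(M)}$ are i.i.d.\ given the data, and $W^{(1)},\dots,W^{(M)}$ are the corresponding statistics.

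With $T^{(m)}$ the knockoff threshold of run $m$, \citet{RB24} apply e-BH \citep{WR22} to
\begin{equation}\label{eq:rb}
e_j^{\mathrm{avg}}=\frac1M\sum_{m=1}^M\frac{p\,\ind\{W_j^{(m)}\ge T^{(m)}\}}{1+\sum_k\ind\{W_k^{(m)}\le-T^{(m)}\}}.
\end{equation}
To make $k$ discoveries, e-BH needs $k$ e-values of at least $p/(\alpha k)$. Since $e_j^{\mathrm{avg}}\le p$ for every $M$, this forces $k\ge1/\alpha$.

Suppose $X\sim\calN(0,\Sigma)$ with $\Sigma\succ0$, and put $\Theta=\Sigma^{-1}$. A \emph{Gaussian sampler} is specified by $D=\mathrm{diag}(s)$ with $0\preceq D\preceq2\Sigma$. It draws the rows independently from
\begin{equation}\label{eq:gauss}
\tilde X\mid X\sim\calN(X-D\Theta X,\ 2D-D\Theta D).
\end{equation}
We set $\theta_j=s_j\Theta_{jj}$ and $\theta=\max_j\theta_j$. For $G\subseteq[p]$, let $D_G$ be $D$ with the entries outside $G$ replaced by zero. Note that $D_{\{j\}}\preceq\lambda\Sigma$ if and only if $\theta_j\le\lambda$. In particular $\theta\le2$.

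\subsection{Background: noise stability and paving}

We use two published results.

\begin{fact}[\citealp{Borell85}; see also \citealp{MN15}]\label{fact:borell}
Let $\xi,\xi'$ be jointly Gaussian standard normal vectors in $\RR^d$ with $\mathrm{Cov}(\xi,\xi')=\eta I$, where $0\le\eta<1$. If $h,g:\RR^d\to[0,1]$ are measurable with $\EE h(\xi)=a$ and $\EE g(\xi')=b$, then
\[
\EE[h(\xi)g(\xi')]\le\PP\big(Z_1\le\Phi^{-1}(a),\ Z_2\le\Phi^{-1}(b)\big),
\]
where $(Z_1,Z_2)$ is standard bivariate normal with correlation $\eta$.
\end{fact}

\begin{fact}[{\citealp[Corollary 1.5]{MSS15}}]\label{fact:mss}
Let $v_1,\dots,v_N\in\RR^d$ satisfy $\sum_iv_iv_i^\top=I$ and $\|v_i\|^2\le\delta$. For every positive integer $K$, there is a partition $G_1,\dots,G_K$ of $[N]$ such that $\|\sum_{i\in G_b}v_iv_i^\top\|\le(K^{-1/2}+\delta^{1/2})^2$ for each $b$.
\end{fact}

\subsection{Additional related work}

The closest work on independent runs is that of \citet{RWC23}, who threshold the frequency with which a feature is selected by the filter of \citet{JS16}. Their assumption-free bound for features that win every run does not decrease with $M$. To reach a small FWER, they assume that null selection frequencies have a nonincreasing mass function. We return to this assumption in Section~\ref{sec:compare}.

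Multiple simultaneous knockoffs \citep{GZ19,EK19} also lower the minimum number of discoveries, and \citet{Yu23} use $M$ of them to obtain FWER $1/(M+1)$. These methods require $M+1$ jointly exchangeable copies, which in the Gaussian case means $D\preceq\frac{M+1}{M}\Sigma$. They also require a statistic that treats all copies symmetrically. Conditional calibration \citep{LFL22,LR24} is another remedy, which uses further resampling for each candidate feature. We study what the ordinary two-copy runs already certify.

Our tournament argument descends from \citet{Landau53} and from its use for the jackknife+ \citep{BCRT21}. Convex order and the associated factor of two go back to \citet{Ruschendorf82} and \citet{Meng94}. Recently, \citet{BR26} proved factor-two validity of Monte Carlo p-values for a prespecified score, when the data and each copy are conditionally i.i.d.\ given a latent variable. The case $\gamma=1$ of Theorem~\ref{thm:single}(a) is the knockoff counterpart of their result, with an antisymmetric comparison in place of a score. To our knowledge, the sharp law under negative dependence and the dimension-free result~\eqref{eq:informal} have no precedent.

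\section{Knockoff runs as a tournament}

\subsection{Losses and the exponent of a sampler}

For a reference set $G\ni j$ and an integer cap $r\ge1$, define the \emph{loss} of feature $j$ by
\begin{equation}\label{eq:loss}
L_j(G,r)=\sum_{m=1}^M\frac1r\min\Big\{r,\ \sum_{k\in G}\ind\{W_k^{(m)}\le-W_j^{(m)}\}\Big\}\in[0,M].
\end{equation}
The inner count is the usual knockoff estimate of the number of false discoveries at threshold $W_j^{(m)}$, without the offset. It also underlies the aggregation method of \citet{Nguyen20}. Two cases are of special interest:
\begin{itemize}
\item $L_j^0:=L_j(\{j\},1)$ is the number of runs with $W_j^{(m)}\le0$;
\item $L_j([p],1)$ is the number of runs that $j$ does not win, where winning means $W_j^{(m)}>\max_k(-W_k^{(m)})$.
\end{itemize}

We compare losses with the following reference law. For $\gamma\in(0,1]$, let
\[
Q_\gamma(u)=\Phi\big(\Phi^{-1}(u)/\sqrt\gamma\big),\qquad \Lambda_\gamma(a)=2\int_0^aQ_\gamma(u)\,du .
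\]
The function $\Lambda_\gamma$ is convex. With $U$ uniform on $(0,1)$, let $B_\gamma\mid U\sim\mathrm{Binomial}(M,Q_\gamma(U))$. When $\gamma=1$, we have $\Lambda_1(a)=a^2$, and $B_1$ is uniform on $\{0,\dots,M\}$.

Let $\bX^H$ denote $\bX$ with the columns in $H$ replaced by their knockoffs. It has the same law as $\bX$.

\begin{definition}\label{def:exp}
The sampler has \emph{exponent $\gamma$ on $G$} if, for every nonempty $H\subseteq G$ and every measurable $f:\RR^{n\times p}\to[0,1]$,
\begin{equation}\label{eq:overlap}
\EE[f(\bX)f(\bX^H)]\ge\Lambda_\gamma\big(\EE f(\bX)\big).
\end{equation}
\end{definition}

In words, if the data lie in a rare set, a knockoff must have some chance of lying there too.

\begin{proposition}\label{prop:samplers}
\begin{enumerate}
\item[(a)] A Gaussian sampler with $D_G\preceq\lambda\Sigma$, where $0<\lambda<2$, has exponent $\gamma(\lambda)$ on $G$.
\item[(b)] The sequential conditional independent pairs sampler \citep{CFJL18} and the hidden Markov model sampler \citep{SSC19} have exponent $1$ on every singleton.
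\item[(c)] Suppose the features are independent given a latent variable $V$. The sampler that draws $V\mid X$ and then a fresh feature vector given $V$ has exponent $1$ on $[p]$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We may assume $\lambda\ge1$. Fix $H\subseteq G$, so that $D_H\preceq\lambda\Sigma$. Corresponding rows of $\bX$ and $\bX^H$ are jointly Gaussian, each with covariance $\Sigma$, and their cross-covariance is $\Sigma-D_H$. Comparing covariances, we can realize them as
\[
\bX=\bN+\xi(D_H/\lambda)^{1/2},\qquad \bX^H=\bN-\xi'(D_H/\lambda)^{1/2}.
\]
Here $\bN$ has i.i.d.\ $\calN(0,\Sigma-D_H/\lambda)$ rows. The matrices $\xi,\xi'\in\RR^{n\times p}$ are independent of $\bN$ and are as in Fact~\ref{fact:borell}, with $\eta=\lambda-1$.

Condition on $\bN$. Put $h(x)=f(\bN+x(D_H/\lambda)^{1/2})$, let $a$ be its Gaussian mean, and let $z=\Phi^{-1}(a)$. Fact~\ref{fact:borell} with $g(x)=1-h(-x)$ gives
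\[
\EE[h(\xi)h(-\xi')\mid\bN]\ge a-\PP(Z_1\le z,Z_2\le-z)=\PP(Z_1\le z,-Z_2\le z).
\]
The correlation of $Z_1$ and $-Z_2$ is $1-\lambda$. Hence the right side has derivative $2\Phi'(z)\Phi(z\sqrt{\lambda/(2-\lambda)})$ in $z$, and so it equals $\Lambda_{\gamma(\lambda)}(a)$. Averaging over $\bN$ and using Jensen's inequality proves~\eqref{eq:overlap}.

(b) and (c). If $\bX$ and $\bX^H$ are i.i.d.\ given some random element $R$, then
\[
\EE[f(\bX)f(\bX^H)]=\EE\big[(\EE[f(\bX)\mid R])^2\big]\ge(\EE f(\bX))^2 .
\]
It suffices to find $R$ for one row. The sequential sampler draws $\tilde X_j$ from the law of $X_j$ given $R=(X_{-j},\tilde X_{1:j-1})$, so this choice works. The hidden Markov sampler imputes the hidden chain $V$, draws a sequential knockoff $\tilde V$, and emits $\tilde X$ from $\tilde V$. Given $R=(X_{-j},V_{-j},\tilde V_{1:j-1})$, the states $V_j,\tilde V_j$ are i.i.d., and hence so are $X_j,\tilde X_j$. For (c), take $R=(V,X_{-H})$.
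\end{proof}

\subsection{The null law of the losses}

Let $\calC$ denote the continuous, nonnegative, nonincreasing convex functions on the interval under consideration, which is $[0,M]$ or $[0,1]$. Each such function is a nonnegative constant plus a nonnegative mixture of the hinges $x\mapsto(c-x)_+$.

\begin{theorem}\label{thm:tournament}
Let $H$ be a null block on which the sampler has exponent $\gamma$. For every statistic, all $M,r\ge1$, and every $\phi\in\calC$,
\[
\EE\Big[\max_{A\subseteq H,\ |A|\le r}\ \frac1r\sum_{j\in A}\phi\big(L_j(H,r)\big)\Big]\le\EE\,\phi(B_\gamma).
\]
\end{theorem}

\begin{proof}
Assume $H\neq\varnothing$. Write $L_j=L_j(H,r)$ and $r_0=\min(r,|H|)$. The indices $i,k$ range over $[r_0]$.

\emph{Step 1: from features to ranks.} For $w\in\RR^H$, let $w_{(1)}\ge w_{(2)}\ge\cdots$ be its sorted entries, and put $T_{ik}(w)=\ind\{w_{(i)}\le(-w)_{(k)}\}$. Then
\begin{equation}\label{eq:game}
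T_{ik}(w)+T_{ki}(-w)\ge1 .
\end{equation}
In run $m$, the feature ranked $i$th in $H$ incurs the loss $r^{-1}\sum_kT_{ik}(W_H^{(m)})$. Let $R_i$ be the sum of this quantity over $m$.

Within a run, a larger statistic has a smaller or equal loss. Therefore any $u\le r_0$ features in $H$ have total loss at least $R_1+\dots+R_u$. Applying this to $\{j\in A:L_j<c\}$ gives $\sum_{j\in A}(c-L_j)_+\le\sum_i(c-R_i)_+$ for every $c$. Since also $|A|\le r_0$, the hinge representation gives, simultaneously for all $A$,
\begin{equation}\label{eq:ranks}
\sum_{j\in A}\phi(L_j)\le\sum_i\phi(R_i).
\end{equation}

\emph{Step 2: the data against their swapped version.} Consider a single run. Since $H$ is a null block and $\tilde\bX\indep\bY\mid\bX$, we may realize $\bY=y(\bX_{-H},\varepsilon)$ with noise $\varepsilon$ independent of $(\bX,\tilde\bX)$. Hence swapping the columns in $H$ preserves the joint law of $(\bX,\tilde\bX,\bY)$. This swap exchanges $\bX$ with $\bX^H$ and negates $W_H$.

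Fix $c$, and define the following functions of $(\bX,\bY)$:
\[
q_i=\EE\Big[\frac1r\sum_kT_{ik}(W_H)\ \Big|\ \bX,\bY\Big],\qquad f_i=\ind\{q_i<c\},\qquad f=\frac1r\sum_if_i\in[0,1].
\]
Let $a=\EE f$, and let a prime denote evaluation at $(\bX^H,\bY)$. For fixed $\varepsilon$, apply~\eqref{eq:overlap} to the function $x\mapsto f(x,y(x_{-H},\varepsilon))$. Averaging over $\varepsilon$ and using convexity of $\Lambda_\gamma$ gives $\EE[ff']\ge\Lambda_\gamma(a)$. On the other hand, by~\eqref{eq:game},
\[
\EE[ff']\le\frac1{r^2}\sum_{i,k}\EE\big[f_if_k'\{T_{ik}(W_H)+T_{ki}(-W_H)\}\big]
=\frac2{r^2}\sum_{i,k}\EE[f_if_k'T_{ik}(W_H)]\le\frac2r\sum_i\EE[f_iq_i].
\]
The equality applies the swap to the second term and then exchanges the labels $i$ and $k$. The last inequality uses $f_k'\le1$. Combining the two bounds,
\[
\frac1r\sum_i\EE(c-q_i)_+\le ca-\frac{\Lambda_\gamma(a)}2=\int_0^a\big(c-Q_\gamma(u)\big)\,du\le\EE\big(c-Q_\gamma(U)\big)_+ .
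\]
As $c$ was arbitrary and $r_0\le r$, we obtain
\begin{equation}\label{eq:limit}
\frac1r\sum_i\EE\,\psi(q_i)\le\EE\,\psi(Q_\gamma(U))\qquad\text{for all }\psi\in\calC .
\end{equation}

\emph{Step 3: finitely many runs.} Given the data, $R_i$ is a sum of $M$ independent $[0,1]$-valued variables with mean $q_i$. Replacing them one at a time by Bernoulli variables can only increase the expectation of a convex function. Thus $\EE[\phi(R_i)\mid\bX,\bY]\le\psi(q_i)$, where $\psi(q)=\EE\,\phi(\mathrm{Binomial}(M,q))$. The first and second derivatives of $\psi$ are nonnegative combinations of the first and second differences of $\phi$, respectively, so $\psi\in\calC$. The claim follows from~\eqref{eq:ranks} and~\eqref{eq:limit}, because $\EE\,\psi(Q_\gamma(U))=\EE\,\phi(B_\gamma)$.
\end{proof}

\subsection{Individual p-values and their sharpness}

For an integer $\ell\ge0$, define
\begin{equation}\label{eq:F}
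\phi_\ell(x)=\frac{(2\ell+1-x)_+}{\ell+1}\ \ge\ \ind\{x\le\ell\},\qquad F_\gamma(\ell)=\EE\,\phi_\ell(B_\gamma),\qquad \tau=\frac{\ell+1}{M+1}.
\end{equation}
The number $F_\gamma(\ell)$ is a one-dimensional integral, and $F_\gamma(0)=\PP(B_\gamma=0)$. The following estimates are proved in Appendix~\ref{app:tail}.

\begin{lemma}\label{lem:tail}
We have $F_\gamma(\ell)\le\frac{2\ell+1}{\ell+1}\,\tau^\gamma$. If $\ell<M$, then $\PP(B_\gamma\le\ell)\ge\tau^\gamma\big/\big(9\sqrt{\log(e/\tau)}\big)$.
\end{lemma}

\begin{theorem}\label{thm:single}
\begin{enumerate}
\item[(a)] Let $j$ be null and let the sampler have exponent $\gamma$ on $\{j\}$. For every statistic, $\EE\,\phi(L_j^0)\le\EE\,\phi(B_\gamma)$ for all $\phi\in\calC$, and $\PP(F_\gamma(L_j^0)\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$. In particular, if $\gamma=1$, a valid p-value is
\begin{equation}\label{eq:pval}
P_j=\min\Big\{1,\ \frac{1+2\sum_{m}\ind\{W_j^{(m)}\le0\}}{M+1}\Big\}.
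\end{equation}
\item[(b)] Consider any Gaussian sampler with $0<\theta_j<2$, and put $\gamma=\gamma(\theta_j)$. There is a sequence of statistics, taking values in $\{\pm\bu_j\}$ almost surely, along which $L_j^0$ converges in law to $B_\gamma$. Hence, for a null $j$ and every $\phi\in\calC$,
\[
\sup_\calW\ \EE\,\phi(L_j^0)=\EE\,\phi(B_\gamma).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The first claim is Theorem~\ref{thm:tournament} with $H=\{j\}$ and $r=1$. Taking $\phi=\phi_\ell$ gives $\PP(L_j^0\le\ell)\le F_\gamma(\ell)$. Apply this to the largest $\ell\le M$ with $F_\gamma(\ell)\le\alpha$, if there is one. Finally, $F_1(\ell)\le(2\ell+1)/(M+1)$ by Lemma~\ref{lem:tail}.

(b) We use only the first observation, written $(X,\tilde X)$. By~\eqref{eq:gauss}, the difference $X_j-\tilde X_j$ is normal given the data. Its conditional variance is $s_j(2-\theta_j)$, and its conditional mean is $s_j(\Theta X)_j\sim\calN(0,s_j\theta_j)$.

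If $\theta_j\ge1$, take
\begin{equation}\label{eq:extremal}
W=\sign(X_j-\tilde X_j)\,\bu_j .
\end{equation}
The conditional probability of a loss is then $\Phi(Z\sqrt{\theta_j/(2-\theta_j)})$ for a standard normal $Z$. So $L_j^0$ has exactly the law of $B_\gamma$.

If $\theta_j<1$, take $W=\sign(\langle N\tilde X_j\rangle-\langle NX_j\rangle)\,\bu_j$, where $\langle\cdot\rangle$ is the fractional part. The vector $(X_j,\tilde X_j^{(1)},\dots,\tilde X_j^{(M)})$ has a density. By the Riemann--Lebesgue lemma, the fractional parts of its $N$th multiple converge in law to independent uniforms as $N\to\infty$. So $L_j^0$ converges in law to $B_1$.

The matching upper bound follows from (a) and Proposition~\ref{prop:samplers}(a).
\end{proof}

Formula~\eqref{eq:pval} applies to the samplers in Proposition~\ref{prop:samplers}(b,c). It also applies to Gaussian maximum entropy and minimum variance-based reconstructability (MVR) knockoffs \citep{GZ19,SJ22}, which always have $\theta\le1$ (Appendix~\ref{app:me}). The same $M$ fits serve all $p$ features, whereas the conditional randomization test with a general statistic needs $M$ fits for each feature.

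\begin{remark}[The factor of two]
The factor $2$ in~\eqref{eq:pval} cannot be reduced. We adapt the cyclic example of \citet{BCRT21}. For $0<\theta_j\le1$, write $u=\langle NX_j\rangle$ and $v=\langle N\tilde X_j\rangle$. Let $W_j=\sign\sin(2\pi(v-u)/a)$ if $u,v\le a$, and $W_j=\sign(v-u)$ otherwise. In the limit $N\to\infty$, the conditional loss probability is $a/2$ on the event $\{u\le a\}$, which has probability $a$. If then $M\to\infty$ and $\ell/M\to t>a/2$, we get $\liminf\PP(L_j^0\le\ell)\ge a$.
\end{remark}

\section{Selection without the offset}

\subsection{The procedure}

Fix integers $r\ge1$ and $0\le\ell<M$ in advance.
\begin{enumerate}
\item Run knockoffs $M$ times, as for derandomized knockoffs.
\item Compute $L_j=L_j([p],r)$ from~\eqref{eq:loss} for each $j$.
\item Let $\calS_{r,\ell}=\{j:L_j\le\ell\}$ if this set has at least $r$ elements, and $\calS_{r,\ell}=\varnothing$ otherwise.
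\end{enumerate}
Thus $\calS_{1,\ell}$ consists of the features that win all but at most $\ell$ runs. A larger $r$ tolerates more competing knockoffs, and in exchange asks for at least $r$ discoveries.

\begin{theorem}\label{thm:select}
Suppose $\calH_0$ is a null block, and $[p]$ can be partitioned into $K$ sets on each of which the sampler has exponent $\gamma$. Then, for every statistic and all $M,r,\ell$,
\[
\fwer(\calS_{1,\ell})\le KF_\gamma(\ell)\qquad\text{and}\qquad \fdr(\calS_{r,\ell})\le KF_\gamma(\ell).
\]
\end{theorem}

\begin{proof}
Let $H_1,\dots,H_K$ be the intersections of the parts with $\calH_0$. Put $V_b=|\{j\in H_b:L_j\le\ell\}|$ and $V=\sum_bV_b$. For $j\in H_b$ we have $L_j\ge L_j(H_b,r)$. Theorem~\ref{thm:tournament} with $\phi=\phi_\ell$ therefore gives $\EE[V_b\wedge r]/r\le F_\gamma(\ell)$. Summing over $b$ gives $\EE[V\wedge r]/r\le KF_\gamma(\ell)$. For $r=1$, the left side is the FWER. For general $r$, a nonempty selection has at least $V\vee r$ elements, so its false discovery proportion is at most $V/(V\vee r)=(V\wedge r)/r$.
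\end{proof}

The procedure never uses the partition, so it is enough to know that one exists. Section~\ref{sec:gauss} relies on this.

\begin{remark}[E-values]
Let $A$ be any data-dependent set of at most $r$ features, and let $\phi\in\calC$ be nonzero. Under the assumptions of Theorem~\ref{thm:select}, the same proof shows that
\[
e_j=\frac{p\,\phi(L_j)\,\ind\{j\in A\}}{Kr\,\EE\,\phi(B_\gamma)}
\]
satisfies $\sum_{j\in\calH_0}\EE e_j\le p$. This is the relaxed e-value condition used by \citet{RB24}, so these values may be averaged with~\eqref{eq:rb}. When $K=r=\gamma=1$ and $\phi=\phi_0$, they can be as large as $(M+1)p$. One may also take the union of $\calS_{r,\ell}$ with the derandomized knockoffs selection. Its FDR is at most the sum of the two levels.
\end{remark}

\subsubsection{Comparison to \citet{RWC23}}\label{sec:compare}

Up to ties, $\calS_{1,\ell}$ is their frequency rule, with the base filter that stops at the first negative statistic. Theorem~\ref{thm:select} replaces their shape assumption by a condition on the known sampler. The shape assumption can fail for ordinary Gaussian knockoffs. It implies that a null wins every run with probability at most $1/(M+1)$. If $1<\theta_j<2$, the statistic~\eqref{eq:extremal} exceeds this by a factor that grows polynomially in $M$, by Lemma~\ref{lem:tail}.

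\subsubsection{Comparison to randomization tests}

Let the features be independent, with independent copies as knockoffs, so that $K=\gamma=1$. Take positive scores $Z_j=z(\bX_j,\bY)$ and $\tilde Z_j=z(\tilde\bX_j,\bY)$, and let $W_j=(Z_j\vee\tilde Z_j)\,\sign(Z_j-\tilde Z_j)$. Feature $j$ wins whenever $Z_j>\max_k\tilde Z_k$. Hence $L_j([p],1)$ is at most the exceedance count of the single-step maximum test of \citet{WY93}. So our rule at FWER level $\alpha$ makes every discovery that this test makes at level $\alpha/2$ with the same draws. Unlike that test, it remains valid for joint statistics such as lasso coefficients.

\subsection{Choices of parameters}

Given $K$ and $\gamma$, we take the largest $\ell$ with $KF_\gamma(\ell)\le\alpha$. If $D\preceq\Sigma$, which can always be arranged by halving $D$, then $K=\gamma=1$. It then suffices that $2\ell+1\le\alpha(M+1)$. At level $0.05$, one may take $(M,\ell)=(19,0)$ or $(99,2)$.

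Shrinking $D$ is often unnecessary. The simulations of \citet{RB24} use $\Sigma_{jk}=0.5^{|j-k|}$ and $M=50$. Take $s_j=2/3$, the large-$p$ limit of the equicorrelated choice. The largest eigenvalue of $D\Theta$ tends to $2$, so a single block gives no useful bound. However, $\Theta$ is tridiagonal with diagonal entries at most $5/3$. The odd indices and the even indices therefore each satisfy $D_G\preceq\frac{10}9\Sigma$, which gives $K=2$ and $\gamma=4/5$. The set of features that win all $50$ runs has
\[
\fwer\le2\cdot51^{-4/5}<0.087
\]
for every $n$, $p$, response model and statistic.

As for power, suppose that feature $j$ wins a single run with probability at least $1-\delta$. By Markov's inequality, it belongs to $\calS_{1,\ell}$ with probability at least $1-\delta/\tau$, even if it is the only signal. Finally, let $M\to\infty$ with $\ell/M\to t$. Each $L_j/M$ converges to a function of the data. Unless one of these limits equals $t$, the selected set eventually ceases to depend on the draws.

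\section{Gaussian knockoffs: the sharp exponent}\label{sec:gauss}

\subsection{The worst-case familywise error}

For a given Gaussian sampler, let $\fwer^*$ be the supremum of $\fwer(\calS_{1,\ell})$ over all statistics and all laws of $Y\mid X$. The next theorem shows that, up to logarithms, all the features together do no worse than the worst single feature.

\begin{theorem}\label{thm:main}
Fix any $n$, $p$, $\Sigma\succ0$ and any Gaussian sampler with $D\neq0$. Let $\theta=\max_js_j\Theta_{jj}$, $0\le\ell<M$ and $\tau=(\ell+1)/(M+1)$. Then
\[
\frac{\tau^{\gamma(\theta)}}{9\sqrt{\log(e/\tau)}}\ \le\ \fwer^*\ \le\ 134\,\log^2(e/\tau)\,\tau^{\gamma(\theta)}.
\]
If $\theta<1$, then moreover
\[
\tau\le\fwer^*\le2\Big\lceil\frac{2}{(1-\sqrt\theta)^2}\Big\rceil\,\tau .
\]
Both upper bounds also hold for $\fdr(\calS_{r,\ell})$, for every $r$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Let $Y$ be independent of $X$, and choose $j$ with $\theta_j=\theta$. For a statistic with values in $\{\pm\bu_j\}$, we have $L_j([p],1)=L_j^0$. If $\theta<2$, Theorem~\ref{thm:single}(b) gives $\fwer^*\ge\PP(B_{\gamma(\theta)}\le\ell)$. This equals $\tau$ when $\theta\le1$, and is bounded below by Lemma~\ref{lem:tail} in general. If $\theta=2$, the statistic~\eqref{eq:extremal} is a function of the data, and $\fwer^*\ge1/2$.

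\emph{Upper bounds.} Put $v_j=\sqrt{s_j/2}\ \Sigma^{-1/2}\bu_j$. Then $\|v_j\|^2=\theta_j/2\le\theta/2$, and for every $G\subseteq[p]$,
\[
\sum_{j\in G}v_jv_j^\top=\tfrac12\,\Sigma^{-1/2}D_G\Sigma^{-1/2}\preceq I .
\]
By splitting the terms of its spectral decomposition, write $I-\sum_jv_jv_j^\top$ as a finite sum of matrices $vv^\top$ with $\|v\|^2\le\theta/2$. Apply Fact~\ref{fact:mss} to the enlarged family, and then discard the added vectors. For every $K$, this gives a partition $G_1,\dots,G_K$ of $[p]$ with
\[
D_{G_b}\preceq\lambda_K\Sigma,\qquad \lambda_K=\big(\sqrt\theta+\sqrt{2/K}\big)^2 .
\]
If $\lambda_K<2$, then Proposition~\ref{prop:samplers}(a), Theorem~\ref{thm:select} and Lemma~\ref{lem:tail} bound both error rates by
\begin{equation}\label{eq:K}
2K\tau^{\gamma(\lambda_K)}.
\end{equation}
If $\lambda_K\ge2$, the formula in~\eqref{eq:informal} gives $\gamma(\lambda_K)\le0$, so~\eqref{eq:K} exceeds $1$ and is again an upper bound.

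The function $x\mapsto\gamma(x^2)=\min\{1,2/x^2-1\}$ is $4$-Lipschitz, so $\gamma(\lambda_K)\ge\gamma(\theta)-4\sqrt{2/K}$. Take $K=\lceil8\log^2(e/\tau)\rceil\le9\log^2(e/\tau)$. Then $4\sqrt{2/K}\le2/\log(e/\tau)$, and hence $\tau^{\gamma(\lambda_K)}\le e^2\tau^{\gamma(\theta)}$. Since $18e^2<134$, the first upper bound follows. If $\theta<1$, take instead $K=\lceil2/(1-\sqrt\theta)^2\rceil$, for which $\lambda_K\le1$.
\end{proof}

The constants in Theorem~\ref{thm:main} cover all covariances at once. For a particular sampler, one should calibrate with an explicit partition and Theorem~\ref{thm:select}.

\subsection{The number of runs needed for one discovery}

The lower bound is not specific to our procedure. An \emph{aggregation rule} is any map from $(W^{(1)},\dots,W^{(M)})$ to a subset of $[p]$; it may depend on the sampler. Call it \emph{valid} if its FDR is at most $\alpha$ for every statistic and every law of $Y\mid X$. Call it \emph{sensitive} if, for each $j$, it selects $j$ when $W^{(1)}=\dots=W^{(M)}=\bu_j$. Let $M^*(\alpha)$ be the smallest $M$ for which a valid and sensitive rule exists.

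\begin{corollary}
For Gaussian samplers with a given $\theta\in(0,2)$,
\[
\lim_{\alpha\to0}\frac{\log M^*(\alpha)}{\log(1/\alpha)}=\max\Big\{1,\frac{\theta}{2-\theta}\Big\},
\]
uniformly in $n,p,\Sigma,D$. If in addition $D\preceq(1\vee\theta)\Sigma$, then $M^*(\alpha)$ is exactly the smallest $M$ with $\PP(B_{\gamma(\theta)}=0)\le\alpha$. If $\theta=2$, no valid and sensitive rule exists for $\alpha<1/2$.
\end{corollary}

\begin{proof}
Under the global null, the FDR is the probability of selecting anything. Let $\theta<2$. Applying a valid and sensitive rule to the statistics of Theorem~\ref{thm:single}(b), we find
\[
\alpha\ge\PP(B_{\gamma(\theta)}=0)\ge\frac{(M+1)^{-\gamma(\theta)}}{9\sqrt{\log(e(M+1))}} .
\]
Conversely, $\calS_{1,0}$ is sensitive, and it is valid once $134\log^2(e(M+1))(M+1)^{-\gamma(\theta)}\le\alpha$. These conditions involve only $\theta$, $M$ and $\alpha$, and they give the limit. If $D\preceq(1\vee\theta)\Sigma$, Theorem~\ref{thm:select} applies with $K=1$, so $\calS_{1,0}$ is valid as soon as $\PP(B_{\gamma(\theta)}=0)\le\alpha$. If $\theta=2$, the statistic~\eqref{eq:extremal} forces $\alpha\ge1/2$.
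\end{proof}

This separates the common constructions. Maximum entropy and MVR knockoffs need $\alpha^{-1+o(1)}$ runs for every covariance. In contrast, suppose the features have unit variances and common correlation $\rho\ge1/2$. The equicorrelated choice $s_j=2(1-\rho)$ has $\theta=2-2\rho/(1+(p-1)\rho)$, so its exponent $\gamma(\theta)$ is of order $1/p$. \citet{SJ22} showed that this sampler can lose power in a single run. We see that it also gains very little worst-case evidence from repetition.

\subsection{The role of Gaussianity}

Theorem~\ref{thm:main} passes from conditions on single coordinates to a bound over all coordinates. For general samplers, this step is impossible.

\begin{proposition}\label{prop:counter}
For every $p\ge2$, there are a law of $X$, a sampler with exponent $1$ on every singleton, and a statistic, such that $\fwer(\calS_{1,0})\ge\frac12(1-1/p)^M$ under the global null.
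\end{proposition}

\begin{proof}
Take $n=1$ and let $J$ be uniform on $[p]$. Let $(X,\tilde X)$ equal $(\bu_J,0)$, $(0,\bu_J)$ or $(\bu_J,\bu_J)$, with probabilities proportional to $p-1$, $p-1$ and $1$. This law is invariant under swaps. If $X_{-j}\neq0$, then $X_j=\tilde X_j=0$. Given $X_{-j}=0$, the values $(0,0),(0,1),(1,0),(1,1)$ of $(X_j,\tilde X_j)$ have probabilities proportional to $(p-1)^2,\ p-1,\ p-1,\ 1$. So $X_j$ and $\tilde X_j$ are i.i.d.\ given $X_{-j}$, and the sampler has exponent $1$ on $\{j\}$.

Take $W=X-\tilde X$. With probability above $1/2$ we have $X=\bu_J$. Given $X=\bu_j$, feature $j$ wins each run independently with probability $1-1/p$.
\end{proof}

\section{Discussion}

Independent knockoff runs can supply evidence as well as stability. For Gaussian samplers, the worst-case rate is set by the most negative conditional correlation between a feature and its knockoff. Maximum entropy and MVR knockoffs attain the best exponent.

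Several questions remain. We do not know whether the logarithmic loss from paving is necessary when $\theta\ge1$. Our sharpness results concern $r=1$, and the FDR bound may be conservative for large $r$. For hidden Markov model knockoffs we have proved individual p-values, but no dimension-free familywise bound. Proposition~\ref{prop:counter} shows that such a bound would need more than the single-coordinate condition. Finally, our results assume exact knockoffs, and we have not studied the procedures numerically.

\appendix

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

Write $Q=Q_\gamma(U)$, so that $\PP(Q\le q)=\Phi(\sqrt\gamma\,\Phi^{-1}(q))$.

\paragraph{Upper bound}
We first show that $\PP(Q\le q)\le q^\gamma$. For $q\ge1/2$, the left side is at most $q$. For $q=\Phi(-z)$ with $z>0$, let $g(z)=-\log\Phi(-z)$ and $h=g'$. We have $h'=h(h-z)$, and Mills' inequality gives $h\le z+1/z$. Hence
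\[
(2g-zh)'=h\,\{1-z(h-z)\}\ge0 .
\]
Since $g(0)>0$, we get $2g\ge zh$, so $g(z)/z^2$ is nonincreasing. Thus $g(\sqrt\gamma z)\ge\gamma g(z)$, which is the claim.

Now realize $B_\gamma$ as the number of $M$ independent uniforms that are at most $Q$. For $i<M$, the event $B_\gamma\le i$ says that $Q$ is below the $(i+1)$th smallest of them, which has mean $(i+1)/(M+1)$. By Jensen's inequality,
\[
\PP(B_\gamma\le i)\le\Big(\frac{i+1}{M+1}\Big)^\gamma .
\]
This also holds trivially for $i\ge M$. Using concavity once more,
\[
F_\gamma(\ell)=\frac1{\ell+1}\sum_{i=0}^{2\ell}\PP(B_\gamma\le i)\le\frac{2\ell+1}{\ell+1}\,\tau^\gamma .
\]

\paragraph{Lower bound}
Define $z>0$ by $\Phi(-z)=\tau/2$. Since $\Phi(-z)\le e^{-z^2/2}/2$, we have $e^{-z^2/2}\ge\tau$. Therefore
\[
1+z\le1+\sqrt{2\log(1/\tau)}\le\sqrt{3\log(e/\tau)} .
\]
The standard bound $\Phi(-x)\ge\Phi'(x)/(1+x)$ for $x\ge0$ gives
\[
\PP(Q\le\tau/2)=\Phi(-\sqrt\gamma z)\ge\frac{e^{-\gamma z^2/2}}{\sqrt{2\pi}\,(1+z)}\ge\frac{\tau^\gamma}{\sqrt{6\pi\log(e/\tau)}} .
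\]
Given $Q\le\tau/2$, Markov's inequality shows that $B_\gamma\le\ell$ with probability at least $1/2$. The result follows because $2\sqrt{6\pi}<9$. \qed

\section{Maximum entropy and MVR knockoffs have $\theta\le1$}\label{app:me}

Let $C=(2\Sigma-D)^{-1}$. The maximum entropy construction maximizes $\log\det D+\log\det(2\Sigma-D)$, and the MVR construction minimizes $\mathrm{tr}\,D^{-1}+\mathrm{tr}\,C$. Both objectives diverge at the boundary of the feasible set, so the optima are interior. The first-order conditions are, respectively,
\[
s_j^{-1}=C_{jj}\qquad\text{and}\qquad s_j^{-2}=(C^2)_{jj}\ge C_{jj}^2 .
\]
In either case, monotonicity of the matrix inverse and the Sherman--Morrison formula give
\[
\frac1{s_j}\ge C_{jj}\ge\big[(2\Sigma-s_j\bu_j\bu_j^\top)^{-1}\big]_{jj}=\frac{\Theta_{jj}}{2-\theta_j}.
\]
Hence $\theta_j\le2-\theta_j$, that is, $\theta_j\le1$.

\end{document}
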